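# Instance-optimal quantitative group testing in arbitrary hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study group testing in which the defective set is an unknown hyperedge of a known hypergraph $(V,E)$ with hyperedges of size at most $d$, and a test returns the number of defectives in a chosen set. We show that the complexity of each individual hypergraph is governed by its *growth exponent*, the least $\kappa\ge1$ such that every Hamming ball of radius $r$ contains at most $(r+1)^\kappa$ hyperedges. Every adaptive algorithm needs at least $\kappa-1$ tests. For every fixed $\varepsilon>0$, a deterministic two-stage algorithm uses at most $(2+\varepsilon)\kappa+\mathrm{polylog}(d)$ tests. Hence, whenever $\log|E|$ is superpolynomial in $\log d$, two stages are within a factor $2+o(1)$ of the best fully adaptive algorithm for the same hypergraph. The factor 2 cannot be improved even with $\log d$ stages, whereas a single stage can lose a factor $\Theta(\log d)$. With no assumption on $|E|$, the adaptive optimum is $O(\kappa\log\log\log d)$, and the triple logarithm is necessary. Finally, for every prior distribution on $E$, we determine the optimal expected number of tests up to a factor 2 and an additive constant.

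## 1 Introduction

In group testing, introduced by Dorfman [7], one has to find the defective elements of a population by testing subsets of it. A *Boolean* test tells whether the subset contains a defective. A *quantitative* test tells how many defectives it contains. The quantitative problem is also known as coin weighing with a spring scale, and it models counting assays and the multiple-access adder channel.

Often only some sets can be defective, for instance because infections follow households or neighbourhoods. This knowledge is described by a hypergraph whose hyperedges are the candidate sets. Two questions arise. How many tests does a *given* hypergraph require? Can that number be approached in few stages of parallel tests? This paper answers both questions for quantitative tests, up to the factors stated below.

### 1.1 Related work and our contribution

For Boolean tests and no structure, two stages attain the adaptive optimum up to a constant factor [6]. For hypergraphs with hyperedges of size at most $d$, Triesch [18] gave an adaptive algorithm with $\lceil\log|E|\rceil+d-1$ tests. Gonen, Langberg and Sprintson [11] gave a non-adaptive algorithm with $O(d\log|E|)$ tests and proved that finding an optimal one is NP-hard. Further algorithms appear in [4,20], and distributions on hyperedges are studied in [16].

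Our starting point is the work of De Bonis [5]. It gives an $s$-stage algorithm with $O(sd^{1/s}\log|E|+sd)$ Boolean tests, which shrinks the differences between surviving hyperedges from stage to stage. It also seeks a lower bound that applies to every sufficiently large hypergraph, rather than to a hard example. We pursue the same two goals with quantitative tests. Our results do not improve the Boolean bounds.

The quantitative literature deals mostly with specific families. For all subsets of an $n$-set, the non-adaptive optimum is $(2+o(1))n/\log n$ [9,3,14], twice the counting bound for adaptive algorithms. Sets of bounded size are treated in [12,2], and the search for an edge of a graph in [1]. For a general hypergraph, the elementary bounds are $\log|E|/\log(d+1)$ from below and $\lceil2\log|E|\rceil$ from above. They differ by a factor of order $\log d$. We are not aware of an earlier characterization that is valid for each hypergraph.

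Let $Q(E)$ be the worst-case number of tests of the best deterministic adaptive algorithm, and let $Q_s(E)$ be the same quantity for $s$ stages. Our main result is that, for every hypergraph and every $0<\varepsilon\le1$,
$$\kappa-1\ \le\ Q(E)\ \le\ Q_2(E)\ \le\ (2+\varepsilon)\kappa+\big(1000\,\varepsilon^{-1}\log d\big)^{40/\varepsilon}.$$
We have not optimized the last term. It is negligible when $\log|E|$ is superpolynomial in $\log d$. In that range $Q_2(E)\le(2+o(1))Q(E)$, so the classical factor 2 holds for all hypergraphs. We complement this result in three ways.

- **The factor 2 is exact.** In the same range there are hypergraphs on which even $\log d$ stages lose a factor $2-o(1)$ against $Q(E)$. One stage can lose a factor $\Theta(\log d)$.
- **Small hypergraphs.** For $K\ge16$, the largest value of $Q(E)$ subject to $\kappa\le K$ is $\Theta\big(K\log(2+\frac{\log\log d}{\log(K+1)})\big)$. For constant $K$ this is $\Theta(\log\log\log d)$.
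- **Arbitrary priors.** For every distribution on $E$, the optimal expected number of tests lies between $\bar\kappa-4$ and $2\bar\kappa+12$, where $\bar\kappa$ is an average local growth exponent.

The growth exponent is a version of the growth rate of Linial, London and Rabinovich [15]. A union bound over balls, in the manner of [9], shows that about $2\kappa$ random tests identify any *fixed* hyperedge with good probability. The difficulty is to handle all hyperedges at once, which one stage cannot do with so few tests. We show that after these tests *every* response leaves very few candidates. At small distances we exclude sunflowers, as Vorobyev [19] does for Boolean tests. At large distances we exclude configurations of robustly high rank, by means of an inequality of Halász type [13,10].

## 2 Notations and terminology

Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. Constants hidden in $O,\Omega,\Theta$ are absolute unless stated otherwise. A hypergraph $(V,E)$ has *rank at most $d$* if all its hyperedges have at most $d$ vertices. We assume $d\ge2$ and $|E|\ge2$. The characteristic vector of $f\subseteq V$ is $\mathbf 1_f$.

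The distance between two sets is the size of their symmetric difference. For $c\subseteq V$ and $r\ge0$, let
$$B(c,r)=\{f\in E:\ |c\triangle f|\le r\}.$$

**Definition 1.** The *growth exponent* $\kappa=\kappa(E)$ is the least real number $\kappa\ge1$ such that $|B(c,r)|\le(r+1)^\kappa$ for all $c\subseteq V$ and all integers $r\ge1$.

Passing to a subfamily cannot increase $\kappa$. Since $E=B(\emptyset,d)$,
$$\log|E|\le\kappa\log(d+1).\tag{1}$$
For nonempty $F\subseteq E$ we put $N_F(r)=\max_{e\in F}|F\cap B(e,r)|$.

A sequence of hypergraphs is *large* if $\log\log|E|/\log\log(2d)\to\infty$. This holds if $d$ is fixed and $|E|\to\infty$. It also holds if $d\to\infty$ and $\log|E|\ge d^{\alpha}$ for a fixed $\alpha>0$.

## 3 The group testing model

An unknown hyperedge $e^*\in E$ is defective. A test is a set $T\subseteq V$, and its answer is $|e^*\cap T|$. An $s$-stage algorithm performs $s$ batches of tests, each chosen from the answers to the earlier batches, and outputs $e^*$. Algorithms are deterministic and always correct unless we say otherwise. The least worst-case total number of tests is $Q_s(E)$, and $Q(E)=\min_sQ_s(E)$.

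### 3.1 Non-adaptive tests for general hypergraphs

A batch of tests partitions $E$ into *cells*, each consisting of the hyperedges that give the same answers. A *random test* contains each vertex independently with probability $1/2$.

**Lemma 1.** *Let $|e\triangle f|=w\ge1$ and let $T$ be a random test. For every integer $a$,*
$$\Pr\big(|f\cap T|-|e\cap T|=a\big)\le\min\{1/2,\ (w+1)^{-1/2}\}.$$
*Consequently, every family $F$ can be searched in one stage with $\lceil2\log|F|\rceil$ tests.*

*Proof.* The difference is a shifted binomial variable with parameters $w$ and $1/2$. Its largest atom is $2^{-w}\binom w{\lfloor w/2\rfloor}$, which satisfies both bounds. With $t=\lceil2\log|F|\rceil$ random tests, some pair remains unseparated with probability at most $\binom{|F|}22^{-t}<1/2$. ∎

The next lemma is a form of Halász's inequality due to Ferber, Jain and Zhao [10]. We include its short proof.

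**Lemma 2.** *Let $Z_v\in\mathbb Z^\ell$ for $v\in V$. Let $I_1,\dots,I_k\subseteq V$ be disjoint sets such that, for each $j$, the vectors $Z_v$ with $v\in I_j$ are linearly independent. For a random test $T$,*
$$\Pr\Big(\sum_{v\in T}Z_v=0\Big)\le k^{-(|I_1|+\dots+|I_k|)/(2k)}.$$

*Proof.* By Fourier inversion and Hölder's inequality, the probability is at most
$$\int_{[0,1]^\ell}\prod_{v\in V}|\cos\pi\langle\theta,Z_v\rangle|\,d\theta\le\prod_{j=1}^k\Big(\int_{[0,1]^\ell}\prod_{v\in I_j}|\cos\pi\langle\theta,Z_v\rangle|^k\,d\theta\Big)^{1/k}.$$
For uniform $\theta$, linear independence makes the variables $\langle\theta,Z_v\rangle\bmod1$, $v\in I_j$, independent and uniform. It remains to note that
$$\int_0^1|\cos\pi x|^k\,dx\le\int_{\mathbb R}\exp(-k\pi^2x^2/2)\,dx\le k^{-1/2}.\qquad∎$$

## 4 Combinatorial structures for quantitative group testing

We introduce two configurations that are unlikely to fall into a single cell. We then show that a family avoiding them has small balls.

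**Definition 2.** An *$\ell$-star of radius $w\ge1$* is a sequence of hyperedges $f_1,\dots,f_\ell$ for which there is a set $c\subseteq V$, the *centre*, such that the sets $f_i\triangle c$ are pairwise disjoint and all have size $w$.

If $\ell\ge3$, the centre is the coordinatewise majority of $f_1,f_2,f_3$.

**Lemma 3.** *If $F$ contains no $\ell$-star, then $N_F(R)\le(R+1)(R\ell)^R$ for all $R\ge1$.*

*Proof.* Fix $e\in F$ and $1\le j\le R$, and consider the sets $f\triangle e$ of size $j$ with $f\in F$. If there are more than $j!(\ell-1)^j$ of them, the Erdős–Rado theorem [8] gives $\ell$ of them whose pairwise intersections all equal one set $Y$. The corresponding hyperedges form an $\ell$-star with centre $e\triangle Y$. Summing over $j$ and counting $e$ itself proves the bound. ∎

**Definition 3.** Fix $0<\delta<1$. An *$(R,k,\ell)$-frame* is a sequence of hyperedges $e,f_1,\dots,f_\ell$ with $f_i\in B(e,R)$ and the following property. The matrix with rows $\mathbf 1_{f_i}-\mathbf 1_e$ has $k$ disjoint sets of columns, each linearly independent, of total size at least $(1-\delta)k\ell$.

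**Lemma 4.** *If $F$ contains no $(R,k,\ell)$-frame, then $N_F(R)\le\delta^{-1}2^\ell N_F(2k\ell)$.*

*Proof.* Fix $e\in F$. Put $G=F\cap B(e,R)$ and $z_f=\mathbf 1_f-\mathbf 1_e$. We try to build a frame greedily.

After $i$ steps we have $f_1,\dots,f_i\in G$, sets $A_1,\dots,A_k\subseteq[i]$, and disjoint sets $I_1,\dots,I_k\subseteq V$. They satisfy three conditions:

- $|A_j|=|I_j|$ for every $j$;
- the square matrix $(z_{f_a}(v))_{a\in A_j,\,v\in I_j}$ is nonsingular for every $j$;
- $\sum_j|I_j|\ge(1-\delta)ki$.

Initially all these sets are empty.

For $f\in G$, let $\pi_j(f)$ be the unique vector in the span of $\{z_{f_a}:a\in A_j\}$ that agrees with $z_f$ on $I_j$. Call $f$ *$j$-far* if $z_f-\pi_j(f)$ has at least $k\ell$ nonzero entries, and *$j$-near* otherwise.

Suppose that $i<\ell$ and some $f$ is $j$-far for at least $(1-\delta)k$ indices $j$. Set $f_{i+1}=f$ and treat these indices one at a time. At each moment $I_1,\dots,I_k$ contain fewer than $k\ell$ vertices in total, so $z_f-\pi_j(f)$ is nonzero at some vertex $v$ outside all of them. Add $v$ to $I_j$ and $i+1$ to $A_j$. The enlarged matrix is nonsingular: subtracting a combination of the old rows makes the new row vanish on the old $I_j$ but not at $v$. Thus the three conditions are preserved.

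Since $F$ has no frame, the process stops at some $i<\ell$. At that point every $f\in G$ is $j$-near for more than $\delta k$ indices. Hence, for some $j$, at least $\delta|G|$ members of $G$ are $j$-near.

The vector $\pi_j(f)$ is determined by $f\cap I_j$, so it takes at most $2^\ell$ values. Two $j$-near hyperedges with the same value are at distance less than $2k\ell$. Therefore $\delta|G|\le2^\ell N_F(2k\ell)$. ∎

## 5 A lower bound for every hypergraph

**Lemma 5.** *Consider a deterministic adaptive algorithm, possibly incorrect on some hyperedges, that performs $\tau(f)$ tests when $f$ is defective. For all $c\subseteq V$ and all integers $r\ge1$,*
$$\sum_f(r+1)^{-\tau(f)}\le r+1,$$
*where the sum is over the $f\in B(c,r)$ on which the algorithm is correct.*

*Proof.* Split $B(c,r)$ into $r+1$ classes according to $a=|f\setminus c|$. Within one class, $|f\cap T|-|c\cap T|$ lies in $[a-r,a]$ for every test $T$. So the decision tree restricted to the class has at most $r+1$ branches at each node. Apply Kraft's inequality to each class. ∎

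**Theorem 1.** *Every hypergraph satisfies $Q(E)\ge\kappa-1$. A randomized adaptive algorithm that performs at most $t$ tests and is correct with probability at least $1/2$ on every hyperedge has $t\ge\kappa-2$.*

*Proof.* We may assume $\kappa>1$, so that some ball has exactly $(r+1)^\kappa$ members. By Lemma 5, a deterministic algorithm with $t$ tests is correct on at most $(r+1)^{t+1}$ of them. This proves the first claim. For the second, fix the random choices so that the algorithm is correct on at least half of the ball. ∎

### 5.1 Non-adaptive algorithms

One stage comes close to this bound if errors are allowed, but not in general otherwise. The example in part (b) is modelled on Orlitsky's league problem [17].

**Theorem 2.**

*(a) For each $e\in E$, a batch of $\lceil2\kappa\rceil+6$ random tests separates $e$ from all other hyperedges with probability at least $3/4$.*

*(b) The supremum of $Q_1(E)/Q(E)$ over hypergraphs of rank at most $d$ is $\Theta(\log d)$.*

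*Proof.* (a) By Lemma 1, the failure probability with $t$ tests is at most $\sum_{r\ge1}(r+1)^{\kappa-t/2}$. For the stated $t$ this is less than $1/4$.

(b) The upper bound follows from Lemma 1 and $|E|\le(d+1)^{Q(E)}$.

For the lower bound, let $M=d^K$ with $K$ a positive integer. For each pair $\{u,v\}\subseteq[M]$, take a set $P_{uv}$ of $d-1$ new vertices and the two hyperedges $P_{uv}\cup\{u\}$ and $P_{uv}\cup\{v\}$. In one stage, no two vertices of $[M]$ may belong to exactly the same tests. Hence $Q_1(E)\ge K\log d$.

For two stages, number the pairs with $2K$ digits in base $d$. Let the $i$th test contain as many vertices of each $P_{uv}$ as the $i$th digit of $\{u,v\}$, and no vertex of $[M]$. These tests reveal the pair, and one more test finishes the search. Thus $Q(E)\le2K+1$. ∎

The following theorem is the main step of the paper. Although one short stage cannot always identify $e^*$, it can make all cells small.

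**Theorem 3.** *Let $0<\varepsilon\le1$, $K\ge\kappa(E)$ and $m\ge2$, and suppose that $\log|E|\le Km$. With probability at least $1/2$, every cell $F$ of $t=\lceil(2+\varepsilon)K\rceil$ random tests satisfies*
$$\log|F|\le(480m/\varepsilon)^{40/\varepsilon}\tag{2}$$
*and, in the case $\varepsilon=1$, also*
$$\log|F|\le C_0K\sqrt m,\tag{3}$$
*where $C_0\ge2$ is an absolute constant.*

*Proof.* Put $\delta=\varepsilon/20$, so that $t/2\ge(1+10\delta)K$. We first exclude three kinds of configuration from the cells.

*Distant pairs.* By Lemma 1, the probability that a cell contains two hyperedges at distance at least $2^{3m}$ is at most $\frac12 2^{2Km}2^{-3Km}\le1/8$.

*Stars.* Let $\ell_0=\lceil m/\delta\rceil+1$. There are at most $|E|^3$ possible centres of $\ell_0$-stars. Each is the centre of at most $(w+1)^{K\ell_0}$ stars of radius $w$.

For a fixed star and a random test $T$, the variables $|f_i\cap T|-|c\cap T|$ are independent. By Lemma 1, the star lies in one cell with probability at most $(w+1)^{-t(\ell_0-1)/2}$. Moreover,
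$$K\ell_0-t(\ell_0-1)/2\le K\big(1-10\delta(\ell_0-1)\big)\le K(1-10m),$$
and $|E|^3\le(w+1)^{3Km}$. So some cell contains an $\ell_0$-star with probability at most $\sum_{w\ge1}(w+1)^{K(1-7m)}<0.01$.

*Frames.* For each integer $R\ge1$ put
$$k_R=\big\lceil(R+1)^{1-2\delta}\big\rceil,\qquad \ell_R=\Big\lceil\frac1\delta\Big(\frac m{\log(R+1)}+3\Big)\Big\rceil .$$
There are at most $2^{Km}(R+1)^{K\ell_R}$ frames with parameters $(R,k_R,\ell_R)$. By Lemma 2, each lies in one cell with probability at most
$$k_R^{-(1-\delta)\ell_Rt/2}\le(R+1)^{-(1-3\delta)(1+10\delta)K\ell_R}\le(R+1)^{-(1+\delta)K\ell_R}.$$
The expected number of such frames inside cells is therefore at most
$$2^{Km}(R+1)^{-\delta K\ell_R}\le(R+1)^{-3}.$$
The sum over all $R\ge1$ is less than $0.21$.

With probability at least $1/2$, none of these configurations lies in a cell. Assume this, and let $F$ be a cell.

*Descending through the scales.* Put $R_0=(24m/\delta)^{1/\delta}$. We have $k_R\le4R^{1-2\delta}$ and $\ell_R\le3m/\delta$. Hence $2k_R\ell_R\le R^{1-\delta}$ for $R\ge R_0$. For every integer $R\ge R_0$, Lemma 4 now gives
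$$\log N_F(R)\le\log N_F(R^{1-\delta})+\frac1\delta\Big(\frac m{\log R}+5\Big).\tag{4}$$

Fix $\rho\ge R_0$. Start with $R=\lfloor2^{3m}\rfloor$, for which $N_F(R)=|F|$. As long as $R\ge\rho$, apply (4) and replace $R$ by $\lfloor R^{1-\delta}\rfloor$.

Each step multiplies $\log R$ by at most $1-\delta$. So there are at most $1+\delta^{-1}\ln(3m)\le3\delta^{-1}\log m$ steps, and the values of $1/\log R$ sum to at most $1/(\delta\log\rho)$. We obtain
$$\log|F|\le\log N_F(\rho)+\frac1{\delta^2}\Big(\frac m{\log\rho}+15\log m\Big).\tag{5}$$

To prove (2), take $\rho=R_0$. Since $\ell_0\le R_0$, Lemma 3 gives $N_F(R_0)\le(R_0+1)R_0^{2R_0}$. The last term of (5) is at most $16m/\delta^2\le R_0$. Hence
$$\log|F|\le(2R_0+2)\log R_0+R_0\le R_0^2,$$
which is (2).

To prove (3), let $\varepsilon=1$ and take $\rho=\max\{R_0,2^{\sqrt m}\}$. Then $\log N_F(\rho)\le K\log(\rho+1)=O(K\sqrt m)$, and the last term of (5) is $O(\sqrt m)$. ∎

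## 6 Few-stage algorithms for general hypergraphs

**Theorem 4.** *For every hypergraph of rank at most $d$ and every $0<\varepsilon\le1$,*
$$Q_2(E)\le(2+\varepsilon)\kappa+\big(1000\,\varepsilon^{-1}\log d\big)^{40/\varepsilon}.$$

*Proof.* By (1), Theorem 3 applies with $K=\kappa$ and $m=2\log d$. The first stage is a batch satisfying (2). The second stage searches the resulting cell using Lemma 1. The total number of tests is at most
$$(2+\varepsilon)\kappa+2(960\,\varepsilon^{-1}\log d)^{40/\varepsilon}+2,$$
which is within the stated bound. ∎

Along a large sequence, (1) shows that $\kappa$ exceeds every fixed power of $\log(2d)$. Theorems 1 and 4 therefore give the following.

**Corollary 1.** *Along every large sequence of hypergraphs,*
$$(1-o(1))\kappa\le Q(E)\le Q_2(E)\le(2+o(1))\kappa .$$
*In particular, $Q_2(E)\le(2+o(1))Q(E)$.*

The algorithm can be found in randomized time polynomial in $|V|$ and $|E|$, without knowing $\kappa$. For each $0\le t\le\lceil2\log|E|\rceil$, draw $t$ random tests and compute a largest cell $F$. Keep the batch that minimizes $t+\lceil2\log|F|\rceil$. For the second stage, repeat the sampling in Lemma 1 until it succeeds. The resulting algorithm is always correct, and it meets the bound of Theorem 4 with probability at least $1/2$.

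More stages reduce the additive term. For $K\ge1$ define
$$\Lambda(d,K)=\log\Big(2+\frac{\log\log d}{\log(K+1)}\Big).$$

**Theorem 5.** *Let $E$ have rank at most $d$ and let $K\ge\kappa(E)$. For every $s\ge2$,*
$$Q_s(E)=O\big(sK+(\log d)^{160/2^s}\big).$$
*In particular, $O(\Lambda(d,K))$ stages and $O(K\Lambda(d,K))$ tests suffice.*

*Proof.* Let $m_0=2\log d$ and $m_{i+1}=C_0\sqrt{m_i}$. Then $2\le m_i\le C_0^2m_0^{1/2^i}$.

In each of the first $s-2$ stages, apply Theorem 3 with $\varepsilon=1$ to the current cell. By (3), the cell $F$ left after $i$ stages satisfies $\log|F|\le Km_i$. In the last two stages, use (2) and Lemma 1. The total number of tests is $(s-1)\lceil3K\rceil+O(m_{s-2}^{40})$, which proves the first claim.

For $s=\lceil\Lambda(d,K)\rceil+8$ we have $(\log d)^{160/2^s}\le K+1$. This proves the second claim. ∎

**Corollary 2.** *Fix $\alpha>0$. If $E$ has rank at most $d$ and $\log|E|\ge(\log d)^{1+\alpha}$, then $Q(E)=\Theta(\kappa)$, and $O(\kappa)$ tests suffice in $O(1)$ stages. The constants depend only on $\alpha$.*

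*Proof.* By (1), $\kappa\ge\frac12(\log d)^\alpha$. Hence $\Lambda(d,\kappa)\le\log(2+2/\alpha)$. Apply Theorems 1 and 5. ∎

## 7 Tightness of the bounds

### 7.1 The factor 2

Both ends of Corollary 1 are attained, and the factor 2 between $Q_2$ and $Q$ cannot be reduced by a few more stages.

**Theorem 6.**

*(a) There is a large sequence of hypergraphs with $Q(E)=(1+o(1))\kappa$ and $Q_s(E)\ge(2-o(1))\kappa$ for all $s\le\log d$.*

*(b) There is a large sequence of hypergraphs with $Q(E)\ge(2-o(1))\kappa$.*

*Proof.* Let $n\to\infty$, and put $L=\lfloor2^{\sqrt{\log n}}\rfloor$ and $W=2L\sqrt n$.

(a) *Construction.* Take disjoint sets $V_1,\dots,V_L$ of size $n$, and let $d=Ln$. Hyperedges are indexed by sequences $x=(x_1,\dots,x_L)$ with $x_j\in\{0,1\}^L$.

For each $j$ and each prefix $p=(x_1,\dots,x_{j-1})$, colour $V_j$ uniformly at random with the $2L$ colours in $[L]\times\{0,1\}$. All these choices are independent. The hyperedge $e_x$ contains $v\in V_j$ if, in the colouring for $p$, the colour of $v$ is $(i,x_j(i))$ for some $i$.

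Call $p$ *bad for a test $T$* if, for some choice of $x_j$, the number $|e_x\cap T\cap V_j|$ differs from $|T\cap V_j|/2$ by more than $W$. By Hoeffding's inequality this has probability at most
$$2^{L+1}\exp(-8L^2)\le2^{-L^2-2}.$$
There are at most $2^{L^2}$ prefixes. So, for fixed $j$ and $T\cap V_j$, the probability that at least $n$ prefixes of length $j-1$ are bad is at most $4^{-n}$.

By a union bound and Chernoff's inequality, we can fix the colourings so that:

- every test has fewer than $n$ bad prefixes of each length;
- every colour class has at least $n/(4L)$ vertices.

*Adaptive search.* Let $b=\lfloor\log(n/(4L))\rfloor$, and suppose the prefix $p$ is known. Take $1,2,4,\dots,2^{b-1}$ vertices from $b$ different colour classes of the form $(i,1)$. This test reveals $b$ bits of $x_j$.

It follows that $|E|=2^{L^2}$, so the sequence is large, and that $Q(E)\le L\lceil L/b\rceil$. By (1) and Theorem 1, both $Q(E)$ and $\kappa$ equal $(1+o(1))L^2/\log n$.

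*Few stages.* Consider an $s$-stage algorithm with $t$ tests. We may assume $t\le L^2$. An adversary maintains a family $F$ of hyperedges that are consistent with its answers and share a prefix of length $j$. Initially $F=E$ and $j=0$.

Before each stage, the adversary repeats the following step as long as it can. If some prefix of length $j+1$ is shared by at least $|F|/n^2$ members, it restricts $F$ to those members and increases $j$. Over the whole search, these steps reduce $|F|$ by a factor of at most $n^{2L}$.

If now $j=L$, one hyperedge remains and the adversary answers according to it. Otherwise, let the stage have $t'$ tests. The adversary does three things.

1. It discards the members that have a prefix of length at least $j+1$ which is bad for one of the tests. These number at most $L^3n\cdot|F|/n^2\le|F|/2$.
2. It keeps the members with the most frequent value of $x_{j+1}$. Each test now has at most $2LW+1$ possible answers.
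3. It gives the most frequent vector of answers.

The stage reduces $|F|$ by a factor of at most $2^{L+1}(2LW+1)^{t'}$. At the end $|F|=1$, so
$$L^2\le2L\log n+s(L+1)+t\log(2LW+1).$$
We have $s\le\log d=o(L)$ and $\log(2LW+1)=(\frac12+o(1))\log n$. Hence $t\ge(2-o(1))L^2/\log n$.

(b) Take $2^L$ independent uniform subsets of $[n]$, and let $d=n$. With probability tending to 1, all their pairwise distances are at least $n/4$. This gives $\kappa\le L/\log(n/8)$. By the calculation in (a), we may also assume that for every $T$, fewer than $n$ of the sets $f$ satisfy $\big||f\cap T|-|T|/2\big|>W$.

While at least $2n$ candidates remain, every test therefore has an answer that keeps at least a fraction $1/(4W+2)$ of them. Hence
$$Q(E)\ge\frac{L-\log(2n)}{\log(4W+2)}=(2-o(1))\frac L{\log n}.\qquad∎$$

### 7.2 Hypergraphs with a small growth exponent

We now show that the additive term in Theorem 4 cannot be removed and that the factor $\Lambda$ in Theorem 5 is necessary. The construction has levels on rapidly increasing scales. The content of each level selects the possible contents of the level below it. An adversary uses this freedom to make the earlier tests useless on the lower level.

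**Lemma 6.** *Let $1\le q\le\tau$ and $J\ge1$ be integers, and put $a_j=(14\tau^2)^{3^{j-1}}$. There is a hypergraph of rank at most $2^{3a_J}$ with $\kappa\le16q$ such that:*

*(i) $Q(E)>Jq$ if $Jq\le\tau$;*

*(ii) $Q_{J-1}(E)>\tau$ if $J\ge2$.*

*Proof.* *Levels.* For $j\in[J]$ put $h_j=(2q+2)a_j$ and $n_j=2\tau a_j+h_j$. Note that $n_j\le6\tau a_j<2^{a_j}$.

Level $j$ consists of $n_j$ blocks of $2^{a_j}$ vertices each, and all blocks of all levels are disjoint. A vector $u\in U_j=\{0,1\}^{n_j}$ represents the union of the blocks $i$ with $u(i)=1$. On level $j$, a test evaluates a linear form in $u$ with coefficients in $\{0,\dots,2^{a_j}\}$. Such a form takes at most $2^{2a_j}$ values.

A *slice* of $U_j$ is a nonempty set obtained by prescribing the values of at most $\tau$ such forms. Padding with zero forms shows that the number of slices is at most
$$2^{2a_j(n_j+1)\tau}\le2^{14\tau^2a_j^2}\le2^{a_j^3}.$$
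If a slice has at least $2^{h_j}$ elements, its *seed* is the set of its first $2^{h_j}$ elements in lexicographic order.

*Labels.* For $j\ge2$ we choose a map $\phi_j$ from $U_j$ to the set of seeds of level $j-1$, with the following property.

(∗) Whenever the intersection of a seed and a slice of $U_j$ has at least $2^{2a_j}$ elements, $\phi_j$ takes all possible values on it.

There are at most $2^{a_{j-1}^3}=2^{a_j}$ possible values. A random map therefore violates (∗) with probability at most $2^{2a_j^3+a_j}\exp(-2^{a_j})$. This is less than 1 because $a_j\ge14$, so $\phi_j$ exists.

*The hypergraph.* Let $S_J$ be the seed of $U_J$ itself. The hyperedges are the sets represented by the sequences $(u_1,\dots,u_J)$ with $u_J\in S_J$ and $u_{j-1}\in\phi_j(u_j)$ for $j\ge2$. The rank is at most $\sum_j2^{2a_j}\le2^{3a_J}$.

Consider a ball of radius $r$ with at least two members, and let $j$ be the highest level with $2^{a_j}\le2r$. The members of the ball agree on all levels above $j$. So their number is at most
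$$2^{h_1+\dots+h_j}\le2^{8qa_j}\le(2r)^{8q}\le(r+1)^{16q}.$$
Thus $\kappa\le16q$.

*The adversary.* The adversary announces the contribution of each level to each answer, which can only help the algorithm. Let $W_i$ be the set of vectors in $U_i$ that are consistent with the announcements for level $i$. During the first $\tau$ tests, $W_i$ is a slice.

At any time one level $j$ is *active* and has an associated seed $S_j$. Initially $j=J$. The vectors on higher levels have been fixed, and their contributions are computed from them. On each lower level $i$, the adversary announces the value that is most frequent on $W_i$. During the first $\tau$ tests, every level below the active one therefore has
$$|W_i|\ge2^{n_i-2\tau a_i}=2^{h_i}.$$

To *descend* from level $j\ge2$, the adversary lets $S_{j-1}$ be the seed of $W_{j-1}$. It fixes some $u_j\in S_j\cap W_j$ with $\phi_j(u_j)=S_{j-1}$, and makes level $j-1$ active. By (∗), this is possible whenever $|S_j\cap W_j|\ge2^{2a_j}$. Whenever a level becomes active, its seed $S_j$ is contained in $W_j$.

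(i) Each level stays active for $q$ tests. On the active level, the adversary announces the value that is most frequent on $S_j\cap W_j$. After these $q$ tests,
$$|S_j\cap W_j|\ge2^{h_j-2qa_j}=2^{2a_j},$$
so the adversary can descend if $j\ge2$. After $Jq$ tests, level 1 still has at least two candidates, and they give two consistent hyperedges. Hence $Jq$ tests do not suffice.

(ii) Consider an algorithm with $J-1$ stages and at most $\tau$ tests. In each stage, the adversary first makes its announcements for all levels below the active level $j$. It then descends, which is possible since $S_j\subseteq W_j$. Finally it computes the contributions of level $j$ from the vector $u_j$ just fixed. After $J-1$ stages, every vector of $S_1$ gives a consistent hyperedge, so the algorithm fails. ∎

**Theorem 7.** *Let $d\ge2$.*

*(a) For every $s\ge1$, some hypergraph of rank at most $d$ has $\kappa\le16$ and $Q_s(E)\ge\frac18(\log d)^{1/(2\cdot3^s)}$.*

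*(b) For every $K\ge16$, the maximum of $Q(E)$ over hypergraphs of rank at most $d$ with $\kappa\le K$ is $\Theta(K\Lambda(d,K))$.*

*Proof.* (a) Let $x=\frac14(\frac13\log d)^{1/(2\cdot3^s)}$, which is at least the stated bound. If $x<1$, two singletons suffice. Otherwise apply Lemma 6(ii) with $q=1$, $J=s+1$ and $\tau=\lfloor x\rfloor$. Then $3a_J\le\log d$, so the rank is at most $d$, and $Q_s(E)\ge\tau+1>x$.

(b) The upper bound is Theorem 5. If $\log\log d<6\log K$, then $\Lambda=O(1)$, and a family of $2^{\lfloor K\rfloor}$ singletons gives the lower bound.

Otherwise let $J\ge1$ be the largest integer with $6^J\log K\le\log\log d$. Then $J=\Omega(\Lambda)$. Apply Lemma 6(i) with $q=\lfloor K/16\rfloor$ and $\tau=Jq$. We have
$$\log(3a_J)\le3^{J-1}(2\log J+2\log K)\le6^J\log K\le\log\log d.$$
So the rank is at most $d$, and $Q(E)>Jq=\Omega(K\Lambda)$. ∎

By Theorems 2(a) and 7(b), there are hypergraphs on which a constant number of randomized non-adaptive tests succeed with probability $3/4$, while every deterministic adaptive algorithm needs $\Omega(\log\log\log d)$ tests.

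## 8 Group testing with an arbitrary prior

Let $e^*$ be drawn from a distribution $\mu$ with support $E$. Let $\bar Q(\mu)$ be the least expected number of tests of an always correct adaptive algorithm. Define
$$\kappa_\mu(e)=\max_{r\in\{1,2,\dots\}}\frac{\log\big(\mu(B(e,r))/\mu(e)\big)}{\log(r+1)},\qquad\bar\kappa=\sum_{e\in E}\mu(e)\,\kappa_\mu(e).$$
Here no assumption on the size of $E$ is needed.

**Theorem 8.** *For every $\mu$, we have $\bar\kappa-4\le\bar Q(\mu)\le2\bar\kappa+12$.*

*Proof.* *Lower bound.* Suppose an algorithm uses $\tau(e)$ tests when $e$ is defective. Let $r(e)$ attain the maximum that defines $\kappa_\mu(e)$. Since $y\le(r+1)^y$ for all real $y$ and all $r\ge1$,
$$
\begin{aligned}
\sum_e\mu(e)\big(\kappa_\mu(e)-\tau(e)-3\big)
&\le\sum_e\mu\big(B(e,r(e))\big)\,(r(e)+1)^{-\tau(e)-3}\\
&\le\sum_{r\ge1}(r+1)^{-3}\sum_f\mu(f)\sum_{e\in B(f,r)}(r+1)^{-\tau(e)}\\
&\le\sum_{r\ge1}(r+1)^{-2}<1.
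\end{aligned}
$$
The third inequality is Lemma 5.

*Upper bound.* Repeat the following step. If some hyperedge $f$ has posterior probability greater than $1/2$, check whether $e^*=f$ by testing $f$ and $V\setminus f$, and stop if so. If there is no such hyperedge, perform a random test.

Each check succeeds with conditional probability greater than $1/2$. So the checks use at most 4 tests in expectation.

Now fix $e^*=e$. Let $M_t$ be the $\mu$-mass of the other hyperedges that agree with $e$ on the first $t$ random tests. If $M_t<\mu(e)$, the algorithm performs no further random test. By Lemma 1 and Markov's inequality,
$$\Pr\big(M_t\ge\mu(e)\big)\le\sum_{r\ge1}(r+1)^{\kappa_\mu(e)-t/2}.$$
For $t=\lceil2\kappa_\mu(e)\rceil+4+i$ with $i\ge0$, the right side is at most $0.65\cdot2^{-i/2}$. Summing over $i$ bounds the expected number of random tests by $2\kappa_\mu(e)+8$.

Average over $e$, and fix a sequence of random tests that does at least as well as the average. This gives a deterministic algorithm with the stated bound. ∎
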